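\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}

\title{\bf Infinite-level Stochastic Linear-quadratic Stackelberg Differential Games with Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study stochastic linear-quadratic Stackelberg differential games whose players form a finite or countable totally ordered set. Each player observes an arbitrary subset of the Brownian motions. The coefficients are deterministic, the controls enter the drift, the costs are convex, and the players' influences on the state are summable. We prove that all such games on a given ordered set have an equilibrium if and only if the set contains no infinite ascending sequence of leaders. No condition on the order is needed if the noise is additive, or if the state weights are uniformly positive and of bounded variation along the hierarchy. In all three cases the equilibrium is unique within a class of affine equilibria, and its feedback representation is given by a system of operator Riccati equations, which we prove to be solvable on every finite horizon. In the last two cases, for bounded total influence and any $\eta>0$, a filter of dimension $O(\varepsilon^{-1-\eta})$ reproduces the equilibrium within $\varepsilon$, uniformly in the number of levels.

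\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg differential game; infinite hierarchy; asymmetric information; operator Riccati equation; stochastic filtering

\section{Introduction}

The subject of this paper is the stochastic {\it linear-quadratic} (LQ for short) Stackelberg differential game with asymmetric information, when the number of levels is large or infinite. In a game of Stackelberg type \cite{St} the players commit to their controls one after another, and each anticipates the reactions of those below. We begin with a supply chain example which explains our questions.

\begin{example}
(Advertising in a long supply chain) A product passes through $N$ firms, from the manufacturer $N$ down to the retailer $1$. Let $x(t)\in\R^n$ be the deviation of its goodwill from a target in $n$ markets, and let $v_k$ be the adjustment that firm $k$ makes to its advertising. Suppose that
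\[
dx=\Big[Ax+\frac1{\sqrt N}\sum_{k=1}^N\psi_kv_k\Big]dt+\sum_{i=1}^d[C_ix+\sigma_i]dW_i .
\]
Firm $k$ observes only some of the demand shocks $W_i$ and minimizes $\E\int_0^T[\langle Q_kx,x\rangle+|v_k|^2]dt$. The factor $N^{-1/2}$ keeps the total advertising efficiency of the chain bounded.

Each firm manipulates the reactions of all firms below it. Can these manipulations amplify a shock without bound as $N$ grows? Does an equilibrium survive when there are infinitely many firms? How many state variables are needed to implement it?
\end{example}

For two-level games there is a large literature; see the monograph by Ba\c{s}ar and Olsder \cite{BO}. Freiling et al.\ \cite{FJL} studied existence and uniqueness in the deterministic case. Yong \cite{Y} treated the stochastic case and obtained a feedback representation by doubling the state. Feng et al.\ \cite{FHH} related the formulations by quadratic functionals, Hamiltonian systems and Riccati equations. Shi et al.\ \cite{SWX16,SWX20} studied asymmetric and overlapping information. L\"u et al.\ \cite{LMW} recently noted that solvability of the leader's Riccati equation for the open-loop solution is known only in special cases. Herty et al.\ \cite{HST} and Chen and Shi \cite{CS} allowed infinitely many followers, all on one level.

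For more than two levels, Li and Yu \cite{LY} obtained the unique equilibrium of a finite hierarchy with complete information through forward-backward equations. Xiang and Shi \cite{XS} studied a three-level incentive game. The work closest to ours is that of Kang and Shi \cite{KS}. They considered three players with nested information and expressed the equilibrium through solutions of three Riccati equations of size $4n$, without an estimate that excludes blow-up of these solutions. Their method begins with the lowest player and doubles the state at each step. For $N$ levels it leads to dimension $2^{N-1}n$, and it cannot begin if there is no lowest player. Outside the LQ setting, Cingiz et al.\ \cite{CFHP} showed that a game played by an infinite sequence of players may have no subgame perfect equilibrium, even an approximate one. We know of no earlier result on LQ differential games with infinitely many levels.

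Motivated by these works, we keep the state equation and costs of \cite{KS}, but allow any countable ordered set of players with summable influences, each observing any subset of the Brownian motions. Under the standing assumptions (H1)--(H2) of Section 2 we prove the following.

\begin{itemize}
\item[(i)] An equilibrium exists if (A) there is no infinite ascending sequence of leaders, or (B) the noise is additive, or (C) the state weights are uniformly positive and of bounded variation along the hierarchy. It is unique among the regular equilibria defined in Section 2. The associated Riccati system is globally solvable and gives its feedback representation (Theorems 1--3). The game of \cite{KS} is a special case of (A).
\item[(ii)] Under (B) or (C), the estimates depend on the total influence and not on the number of levels. For every $\eta>0$, a filter of dimension $O(\varepsilon^{-1-\eta})$ then gives all equilibrium controls within $\varepsilon$. The exponent improves for smoother coefficients (Theorem 4).
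\item[(iii)] Condition (A) is sharp. On every ordered set that violates it there is a game with a three-dimensional state and multiplicative noise which has no equilibrium. In its finite truncations, the second moment of the equilibrium state grows doubly exponentially with the number of levels (Theorem 5).
\end{itemize}

The key tools are a determinant inequality, which controls the effect of one more leader, and a factorization of the optimality system on the tree of finite sets of players.

Section 2 states the problem. Section 3 constructs the equilibrium and its feedback form, and gives the counterexample. Section 4 lists some remaining questions.

\section{Problem formulation}

Fix $T>0$ and a standard Brownian motion $(W_1,\dots,W_d)$. For $a\subseteq[d]\triangleq\{1,\dots,d\}$, let $\mathcal F^a_t$ be the augmented filtration generated by $W_i$, $i\in a$, and put $\mathcal F_t\triangleq\mathcal F_t^{[d]}$.

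The players form a finite or countable totally ordered set $\I$, and Player $k$ leads Player $j$ if $k>j$. The information of Player $k$ is $\mathcal G^k_t\triangleq\mathcal F_t^{a_k}$, where the sets $a_k\subseteq[d]$ are arbitrary. The state solves the {\it stochastic differential equation} (SDE for short)
\begin{equation}\label{state}
dx=\Big[Ax+\sum_{k\in\I}B_kv_k+b\Big]dt+\sum_{i=1}^d[C_ix+\sigma_i]dW_i,\qquad x(0)=x_0\in\R^n,
\end{equation}
where each $v_k$ takes values in a Euclidean space. Player $k$ minimizes
\begin{equation}
\begin{split}
J_k(v)\triangleq\frac12\E\Big\{\int_0^T\big[&\langle Q_kx,x\rangle+\langle R_kv_k,v_k\rangle+2\langle m_k,x\rangle+2\langle n_k,v_k\rangle\big]dt\\
&+\langle G_kx(T),x(T)\rangle\Big\}.
\end{split}
\end{equation}
Time variables are usually omitted. We assume throughout:

\medskip
\noindent{\bf (H1)} Each coefficient is deterministic, measurable and bounded. The weights are symmetric, each $R_k$ is positive definite uniformly in $t$, and $0\le Q_k\le I$, $0\le G_k\le I$, $|m_k|\le1$.

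\noindent{\bf (H2)} There are numbers $\mu_k>0$, called the {\it influences}, such that
\[
B_kR_k^{-1}B_k^\top\le\mu_kI,\qquad \langle R_k^{-1}n_k,n_k\rangle\le\mu_k,\qquad \Lambda\triangleq\sum_{k\in\I}\mu_k<\infty .
\]

The upper bounds in (H1) are a normalization, since $J_k$ may be multiplied by a positive constant. For finite $\I$, (H2) is automatic.

Let $\V_k$ be the space of $\mathcal G^k_t$-progressively measurable controls with $\|v_k\|_k^2\triangleq\E\int_0^T\langle R_kv_k,v_k\rangle dt<\infty$. For $E\subseteq\I$ let $\V_E$ be the Hilbert direct sum of $\V_k$, $k\in E$. For $v\in\V_\I$ the series in \eqref{state} converges in $L^2$ by (H2). We regard the state, together with its terminal value, as an element of
\[
\mathbb H\triangleq L^2_{\mathcal F}(0,T;\R^n)\oplus L^2_{\mathcal F_T}(\Omega;\R^n).
\]

Call $D\subseteq\I$ a {\it lower set} if $j<k\in D$ implies $j\in D$. Examples are $D_k\triangleq\{j:j<k\}$ and $\bar D_k\triangleq D_k\cup\{k\}$. Consider maps $\rho_D:\V_{\I\setminus D}\to\V_\I$, one for each lower set, such that $\rho_D(w)$ agrees with $w$ outside $D$. Thus $\rho_D$ completes the announced controls $w$ by the reactions of the players in $D$. Such a family is a {\it Stackelberg equilibrium} if:

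\medskip
\noindent{\bf (E1)} whenever $D'\subseteq D$ and $v=\rho_D(w)$, we have $v=\rho_{D'}(v|_{\I\setminus D'})$;

\noindent{\bf (E2)} $J_k(\rho_{\bar D_k}(w))\le J_k(\rho_{D_k}(w,v_k))$ for all $k\in\I$, $w\in\V_{\I\setminus\bar D_k}$ and $v_k\in\V_k$.

\medskip
The single value $v^*$ of $\rho_\I$ is the {\it equilibrium strategy}. For finite $\I$ this is the open-loop equilibrium by backward induction used in \cite{BO,KS}.

We call an equilibrium {\it regular} if all $\rho_D$ are continuous and affine, and $\sum_k\|N_k\|^2<\infty$. Here $N_k:\V_k\to\mathbb H$ is the linear part of the map that sends $v_k$ to the state generated by $\rho_{D_k}(w,v_k)$. The last condition says that the influences remain summable when the followers' reactions are included.

As in \cite{KS}, we seek to represent $v^*$ as a feedback of filtering estimates of an enlarged state. We shall use any one of the following conditions.

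\medskip
\noindent{\bf (A)} $\I$ contains no infinite sequence $k_1<k_2<\cdots$. Equivalently, every nonempty subset of $\I$ has a greatest element.

\noindent{\bf (B)} $C_1=\dots=C_d=0$.

\noindent{\bf (C)} There are $\delta>0$ and $V<\infty$ such that $Q_k,G_k\ge\delta I$ for all $k$, and
\[
\sum_{r<N}\big(\|Q_{k_{r+1}}-Q_{k_r}\|_\infty+|G_{k_{r+1}}-G_{k_r}|\big)\le V\quad\mbox{whenever }k_1<\dots<k_N .
\]

\begin{remark}
The game of \cite{KS} has $\I=\{1,2,3\}$, $a_1=\{3\}$, $a_2=\{2,3\}$ and $a_3=\{1,2,3\}$. Condition (A) also holds for $\I=\{\dots,-2,-1\}$, which has no lowest follower. Under (B) or (C), $\I$ may be $\mathbb N$, $\mathbb Z$ or the set of rational numbers.
\end{remark}

\section{Stackelberg equilibrium strategies}

Each of the five subsections proves the theorem stated at its end. We first put the game in Hilbert space form, as is done for two players in \cite{FJL,FHH}.

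Define $L:L^2_{\mathcal F}(0,T;\R^n)\to\mathbb H$ by $Lh=(z,z(T))$, where $dz=(Az+h)dt+\sum_iC_iz\,dW_i$ and $z(0)=0$. By the standard duality \cite[Chapter 7]{YZ}, $L^*(\phi,\phi_T)=y$, where $y$ solves the {\it backward SDE} (BSDE for short)
\begin{equation}\label{adj}
-dy=\Big[A^\top y+\sum_iC_i^\top z_i+\phi\Big]dt-\sum_iz_i\,dW_i,\qquad y(T)=\phi_T .
\end{equation}
Put
\[
u_k\triangleq R_k^{1/2}v_k+R_k^{-1/2}n_k,\qquad \bar b\triangleq b-\sum_kB_kR_k^{-1}n_k,\qquad \beta_k\triangleq\mu_k^{-1}B_kR_k^{-1}B_k^\top .
\]
We measure $u_k$ in the plain $L^2$ norm, so $v\mapsto u$ is an affine isometry. Let $L_k$ be the restriction of $LB_kR_k^{-1/2}$ to $\mathcal G^k_t$-adapted processes, and let $f\in\mathbb H$ be the state for $u=0$. Let $\Q_k$ be multiplication by $(Q_k,G_k)$ on $\mathbb H$, and identify $m_k$ with $(m_k,0)$. Up to a constant in $J_k$,
\begin{equation}
x=f+\sum_kL_ku_k,\qquad J_k=\tfrac12\|u_k\|^2+\tfrac12\langle\Q_kx,x\rangle+\langle m_k,x\rangle .
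\end{equation}
With $(\E_ky)(t)\triangleq\E[y(t)|\mathcal G_t^k]$, we have
\begin{equation}\label{Sk}
L_k^*=R_k^{-1/2}B_k^\top\E_kL^*,\qquad S_k\triangleq L_kL_k^*=\mu_kL\beta_k\E_kL^* .
\end{equation}
These operators can also be defined on any interval $[\tau,T]$, with the same filtrations. Fix $\ell\ge1$ with $\|L\|\le\ell$ for all $\tau$. Then $\|L_k\|^2\le\ell^2\mu_k$.

We also use the Wiener--It\^o expansion \cite[Chapter 1]{Nu}. It identifies $L^2_{\mathcal F_T}(\Omega)$ isometrically with $L^2(\Xi)$, by sending a random variable to the kernels of its iterated integrals. Here $\Xi$ consists of the points $\xi=(s_1<\dots<s_r;i_1,\dots,i_r)$, $r\ge0$, with Lebesgue measure in the times and counting measure in the indices. Put $s(\xi)=s_r$ and $a(\xi)=\{i_1,\dots,i_r\}$, with $s(\xi)=0$ for $r=0$. Then
\begin{equation}\label{chaos}
\E[\,\cdot\,|\mathcal F^a_t]\ \mbox{ is multiplication by }\ \mathbf 1\{s(\xi)\le t,\ a(\xi)\subseteq a\}.
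\end{equation}
Let $\pi^a$ be multiplication by $\mathbf 1\{a(\xi)=a\}$; these are the projections of the Hoeffding decomposition \cite{Ho}. On adapted processes, $\E_k=\sum_{a\subseteq a_k}\pi^a$. If an adapted process $U$ satisfies $\pi^aU=U$, then $\int U\,dW_i$ lies in the range of $\pi^{a\cup\{i\}}$.

\subsection{Problem of finitely many players}

Suppose that the reactions of the followers of Player $k$ produce the state $K(h+L_ku_k)+x^0$. Here $K$ is bounded and invertible, $x^0$ is fixed, and $h=f+\sum_{j>k}L_ju_j$. The cost is uniformly convex in $u_k$, and its unique minimizer is characterized by $u_k=-L_k^*K^*(\Q_kx+m_k)$. The resulting state is affine in $h$, with linear part
\begin{equation}\label{step}
K'=K-KL_k\big(I+L_k^*K^*\Q_kKL_k\big)^{-1}L_k^*K^*\Q_kK .
\end{equation}
The inverse in \eqref{step} has norm at most one. Together with the Woodbury identity, this gives
\begin{equation}\label{step2}
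(K')^{-1}=K^{-1}+S_kK^*\Q_k,\qquad \|K'\|\le\|K\|+\ell^2\mu_k\|K\|^3 .
\end{equation}
By induction, a finite game has exactly one equilibrium, and it is regular.

For a finite set $F\subseteq\I$, define $K_F$ by starting from $K_\emptyset=I$ and applying \eqref{step} to the members of $F$ in increasing order. Write $K_F^\tau$ for the same operator on $[\tau,T]$. The {\it gain} of the hierarchy is
\[
g\triangleq\sup\big\{\|K^\tau_F\|:\ F\subseteq\I\mbox{ finite},\ 0\le\tau<T\big\}\in[1,\infty].
\]
We now bound it in the three cases.

\medskip
{\it Case (A).} Call a lower set $D$ good if the supremum $g(D)$ over finite $F\subseteq D$ and all $\tau$ is finite. Let $D^*$ be the union of the good lower sets. It is either empty or has a greatest element, which belongs to some good lower set. Hence $D^*$ is good. Put $\gamma=g(D^*)$, and suppose that $D^*\ne\I$.

If $\I\setminus D^*$ has a least element $k$, then $D^*\cup\{k\}$ is good by \eqref{step2}. Otherwise, since $\Lambda<\infty$, there is $k\notin D^*$ such that $E=\bar D_k\setminus D^*$ satisfies $8\ell^2\gamma^2\sum_{j\in E}\mu_j\le1$. Add finitely many players of $E$, one at a time, to a finite subset of $D^*$. By \eqref{step2} and induction, the norm never exceeds $\gamma+\ell^2(2\gamma)^3\sum_{j\in E}\mu_j\le2\gamma$. So $\bar D_k$ is good. Both alternatives contradict the definition of $D^*$. Therefore $g<\infty$.

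\medskip
{\it Case (B).} The cubic estimate in \eqref{step2} is too weak here, so we replace the norm by a quantity that controls all minors. For an operator $K$ on a separable Hilbert space, let $\Psi(K)\in[1,\infty]$ be the least constant such that
\[
\big|\det(\langle y_i,Kz_j\rangle)_{i,j\le r}\big|\le\Psi(K)\prod_{i\le r}|y_i||z_i|
\]
for all $r\ge0$ and all vectors $y_i,z_i$. Then $\|K\|\le\Psi(K)$, and $\Psi(I)=1$ by Hadamard's inequality. We claim that if $L_k$ in \eqref{step} is a Hilbert--Schmidt operator and $0\le\Q_k\le I$, then
\begin{equation}\label{det}
\Psi(K')\le\Psi(K)\exp\big(\tfrac14\|L_k\|_{HS}^2\big).
\end{equation}

To prove this, choose an orthonormal eigenbasis $(e_l)$ of the compact operator $L_k^*K^*\Q_kKL_k$, with eigenvalues $\lambda_l\ge0$. Put $w_l=L_ke_l$ and $q_l=\Q_kKw_l$. Then $\langle q_l,Kw_{l'}\rangle=\lambda_l\mathbf 1_{l=l'}$ and $|q_l|^2\le\lambda_l$. The operators
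\[
K^{(l)}z\triangleq Kz-\sum_{l'\le l}\frac{\langle q_{l'},Kz\rangle}{1+\lambda_{l'}}Kw_{l'}
\]
converge strongly to $K'$. Write $H=K^{(l-1)}$. The orthogonality relations give $Hw_l=Kw_l$ and $\langle q_l,Hz\rangle=\langle q_l,Kz\rangle$. Hence, by the Schur complement formula,
\[
(1+\lambda_l)\det(\langle y_i,K^{(l)}z_j\rangle)
=\det\begin{pmatrix}\langle y_i,Hz_j\rangle&\langle y_i,Hw_l\rangle\\ \langle q_l,Hz_j\rangle&1+\langle q_l,Hw_l\rangle\end{pmatrix}.
\]
By linearity in the last column, the right side is the sum of a minor of $H$ of order $r$ and one of order $r+1$. The latter uses the extra vectors $q_l,w_l$. Since $\sqrt{\lambda_l}|w_l|\le\lambda_l+|w_l|^2/4$,
\[
\Psi(K^{(l)})\le\Psi(H)\,\frac{1+\sqrt{\lambda_l}\,|w_l|}{1+\lambda_l}\le\Psi(K^{(l-1)})\big(1+\tfrac14|w_l|^2\big).
\]
Now $\sum_l|w_l|^2=\|L_k\|^2_{HS}$, and each minor passes to the strong limit. This proves \eqref{det}.

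On $\mathbb H$ the operators $L_k$ need not be compact. Under (B), however, they split into deterministic pieces. By \eqref{chaos}, a process is adapted exactly when its kernel at $\xi$ vanishes for $t<s(\xi)$. So the space $\mathbb H$ on $[\tau,T]$ is the direct integral over $\Xi$ of the spaces $L^2(s,T;\R^n)\oplus\R^n$, with $s=\tau\vee s(\xi)$.

Since $C_i=0$, both $\Q_k$ and $L_k$ act fibre by fibre. If $a(\xi)\not\subseteq a_k$, the fibre of $L_k$ is zero. Otherwise it is the map $u\mapsto(z,z(T))$, where $\dot z=Az+B_kR_k^{-1/2}u$ and $z(s)=0$. Integrating the square of its kernel shows that its squared Hilbert--Schmidt norm is at most $\kappa\mu_k$, where
\[
\kappa\triangleq n\big(T+T^2/2\big)e^{2T\|A\|_\infty}.
\]
The recursion \eqref{step} also holds fibre by fibre. By \eqref{det}, every fibre of $K_F^\tau$ has norm at most $e^{\kappa\Lambda/4}$, and therefore so does $K_F^\tau$.

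\medskip
{\it Case (C).} Take $x^0=m_k=0$ in the minimization above and compare the optimum with $u_k=0$. This gives $\langle\Q_kK'h,K'h\rangle\le\langle\Q_kKh,Kh\rangle$. For $F=\{k_1<\dots<k_N\}$ we also have
\[
\Q_{k_{r+1}}\le\big(1+\delta^{-1}\|\Q_{k_{r+1}}-\Q_{k_r}\|\big)\Q_{k_r}.
\]
Using the two inequalities alternately, we get $\delta\|K_Fh\|^2\le\langle\Q_{k_N}K_Fh,K_Fh\rangle\le e^{V/\delta}\|h\|^2$, on every interval $[\tau,T]$.

We have proved the following theorem.

\begin{theorem}
Let (H1)--(H2) hold. Under (A), $g<\infty$. Under (B), $g\le e^{\kappa\Lambda/4}$. Under (C), $g\le\delta^{-1/2}e^{V/(2\delta)}$. The last two bounds do not depend on the number of players, their order or their information.
\end{theorem}

\subsection{Problem of the whole hierarchy}

Assume $g<\infty$ in Sections 3.2--3.4. For summable $\omega_k\ge0$ we have
\begin{equation}\label{fact}
\sum_{k_1>\dots>k_r}\omega_{k_1}\cdots\omega_{k_r}\le\frac1{r!}\Big(\sum_k\omega_k\Big)^r .
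\end{equation}
Iteration therefore gives a Gronwall inequality on any ordered set. If $e\ge0$ is a bounded function of lower sets and $e_0\ge0$, then
\begin{equation}\label{gron}
e(D)\le e_0+\sum_{k\in D}\omega_ke(D_k)\ \mbox{ for all }D\quad\Longrightarrow\quad e\le e_0\exp\Big(\sum_k\omega_k\Big).
\end{equation}

{\it The response operators.} For finite $F$ put $M_F=K_F^{-1}$. By \eqref{step2},
\[
M_{F\cap D}=I+\sum_{k\in F\cap D}S_kK^*_{F\cap D_k}\Q_k .
\]
For finite $F\subseteq F'$ let $e(D)=\|M_{F'\cap D}-M_{F\cap D}\|$. Then $\|K_{F'\cap D}-K_{F\cap D}\|\le g^2e(D)$. So \eqref{gron} applies with $e_0=\ell^2g\sum_{k\in F'\setminus F}\mu_k$ and $\omega_k=\ell^2g^2\mu_k$. Consequently $M_{F\cap D}$ and $K_{F\cap D}$ converge in norm as $F$ increases to $\I$. Their limits satisfy, for every lower set $D$,
\begin{equation}\label{level}
M_D=I+\sum_{k\in D}S_kK_{D_k}^*\Q_k,\qquad K_D=M_D^{-1},\qquad \|K_D\|\le g .
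\end{equation}
The same holds on each $[\tau,T]$.

{\it Existence.} Put $N_k=K_{D_k}L_k$, so that $\sum_k\|N_k\|^2\le g^2\ell^2\Lambda$. Given controls $w$ outside $D$, consider the equations
\begin{equation}\label{foc}
u_k=-N_k^*(\Q_kx+m_k),\qquad k\in D,
\end{equation}
where $x$ is the state generated by $(w,u)$. Substituting them into the state equation gives
\begin{equation}\label{xD}
M_Dx=f+\sum_{j\notin D}L_jw_j-\sum_{k\in D}L_kN_k^*m_k .
\end{equation}
Conversely, the solution $x$ of \eqref{xD} defines, through \eqref{foc}, square-summable controls which generate $x$. So \eqref{foc} has exactly one solution, and it is continuous and affine in $w$. Let $\rho_D(w)$ be the resulting profile.

Property (E1) follows from this uniqueness. By \eqref{xD} for $D_k$, the state under $\rho_{D_k}(w,u_k)$ is affine in $u_k$ with linear part $N_k$. Thus the $k$th equation in \eqref{foc} is the necessary and sufficient condition for the minimum in (E2). Hence $\rho$ is a regular equilibrium.

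{\it Uniqueness.} Let $\tilde\rho$ be a regular equilibrium with operators $\tilde N_k$. Put $\tilde M_D=I+\sum_{k\in D}L_k\tilde N_k^*\Q_k$; the series converges absolutely. By (E1) and (E2), every profile $\tilde\rho_D(w)$ satisfies \eqref{foc}, and hence \eqref{xD}, with $\tilde N_k,\tilde M_D$ in place of $N_k,M_D$. Taking $D=D_k$ and varying $w_k$ gives $\tilde M_{D_k}\tilde N_k=L_k$. Therefore
\[
\tilde N_k-N_k=K_{D_k}(M_{D_k}-\tilde M_{D_k})\tilde N_k .
\]
So $e(D)=\|M_D-\tilde M_D\|$ satisfies the hypothesis of \eqref{gron} with $e_0=0$ and the summable weights $\omega_k=g\|L_k\|\|\tilde N_k\|$. It follows that $\tilde N_k=N_k$ for all $k$, and then $\tilde\rho=\rho$.

\begin{theorem}
Let (H1)--(H2) hold and let $g<\infty$, as is the case under (A), (B) or (C). Then the game has exactly one regular Stackelberg equilibrium. Its state and controls are given by \eqref{foc}--\eqref{xD} with $D=\I$. If $\I$ is finite, there is no other equilibrium.
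\end{theorem}

\subsection{Problem of feedback representation}

Instead of doubling the state repeatedly as in \cite{Y,KS}, we introduce all auxiliary variables at once. Let $\Sigma$ be the family of finite subsets of $\I$. It is a tree with root $\emptyset$, in which the parent of $\alpha\neq\emptyset$ is $\alpha^-\triangleq\alpha\setminus\{\min\alpha\}$. The children of $\alpha$ are the sets $\alpha\cup\{j\}$ with $j\in D_\alpha$, where $D_\alpha\triangleq D_{\min\alpha}$ and $D_\emptyset\triangleq\I$. The space $\ell^2(\Sigma)$ is the discrete version of the monotone Fock space of quantum probability; see Muraki \cite{Mu}.

Call $\mathsf U$ a {\it shift} if $(\mathsf Uz)_\emptyset=0$ and $(\mathsf Uz)_\alpha=U_\alpha z_{\alpha^-}$ for some operators $U_\alpha$. Each vertex has at most one $r$th ancestor. Hence \eqref{fact} gives
\begin{equation}\label{shift}
\|U_\alpha\|^2\le\omega_{\min\alpha}\ \mbox{ for all }\alpha\ne\emptyset\quad\Longrightarrow\quad\|\mathsf U^r\|^2\le\frac1{r!}\Big(\sum_k\omega_k\Big)^r .
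\end{equation}

Let $\mathbb X$ and $\mathbb Y$ be the subspaces of $\ell^2(\Sigma;\R^n)$ supported on the sets of even and of odd cardinality. Matrices of size $n$ act on them componentwise. For a bounded family $\Theta=(\Theta_k)$ of such matrices, define
\[
(\Gamma[\Theta]z)_\alpha\triangleq\sqrt{\mu_{\min\alpha}}\,\Theta_{\min\alpha}z_{\alpha^-}-\sum_{j\in D_\alpha}\sqrt{\mu_j}\,\Theta_jz_{\alpha\cup\{j\}},
\]
without the first term if $\alpha=\emptyset$. This is a shift minus the adjoint of a shift, so
\begin{equation}\label{Gam}
\|\Gamma[\Theta]\|\le2\Big(\sum_k\mu_k|\Theta_k|^2\Big)^{1/2}.
\end{equation}
For $a\subseteq[d]$ set
\[
\mathbf B^a\triangleq\Gamma[(\mathbf 1_{a\subseteq a_k}\beta_k)]:\mathbb Y\to\mathbb X,\qquad
\mathbf Q\triangleq\Gamma[(Q_k)],\ \ \mathbf G\triangleq\Gamma[(G_k)]:\mathbb X\to\mathbb Y .
\]
By \eqref{Gam}, their norms are at most $2\sqrt\Lambda$. They are uniform limits of their truncations to finitely many $k$, and so are Bochner measurable in $t$. Let $\mathbf x_0,\mathbf b,\boldsymbol\sigma_i\in\mathbb X$ have the components $x_0,\bar b,\sigma_i$ at the root. Let $\mathbf m\in\mathbb Y$ have the component $\sqrt{\mu_k}m_k$ at $\{k\}$. All other components are zero.

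We introduce the system of Riccati equations for $P^a(t)\in\mathcal L(\mathbb X,\mathbb Y)$, $a\subseteq[d]$,
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P^a+P^aA+A^\top P^a+\sum_{i=1}^dC_i^\top P^{a\cup\{i\}}C_i+P^a\mathbf B^aP^a+\mathbf Q=0,\\
&P^a(T)=\mathbf G,
\end{aligned}\right.
\end{equation}
understood in integral form, the linear equation in $\mathbb Y$
\begin{equation}\label{phi}
\dot\varphi+(A^\top+P^\emptyset\mathbf B^\emptyset)\varphi+P^\emptyset\mathbf b+\sum_{i=1}^dC_i^\top P^{\{i\}}\boldsymbol\sigma_i+\mathbf m=0,\qquad\varphi(T)=0,
\end{equation}
and the filtering equations in $\mathbb X$
\begin{equation}\label{filt}
\left\{\begin{aligned}
dX^a&=\big[(A+\mathbf B^aP^a)X^a+\mathbf 1_{a=\emptyset}(\mathbf B^\emptyset\varphi+\mathbf b)\big]dt\\
&\quad+\sum_{i\in a}\big[C_i(X^a+X^{a\setminus\{i\}})+\mathbf 1_{a=\{i\}}\boldsymbol\sigma_i\big]dW_i,\\
X^a(0)&=\mathbf 1_{a=\emptyset}\,\mathbf x_0 .
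\end{aligned}\right.
\end{equation}
Below, $c$ denotes constants that depend only on $n,d,T$ and on upper bounds for $|x_0|$, $A$, $C_i$, $b$, $\sigma_i$, $\Lambda$ and $g$.

\medskip
{\it Step 1: a factorization on the tree.} For $\alpha\ne\emptyset$ and $k=\min\alpha$, put
\[
(E_\alpha,F_\alpha)\triangleq
\begin{cases}(\sqrt{\mu_k}\,\Q_k,\ S_k/\sqrt{\mu_k}),&|\alpha|\mbox{ odd},\\
(S_k/\sqrt{\mu_k},\ \sqrt{\mu_k}\,\Q_k),&|\alpha|\mbox{ even}.\end{cases}
\]
On $\ell^2(\Sigma;\mathbb H)$, let $\mathsf E$ be the shift with weights $E_\alpha$, and let $(\mathsf F\zeta)_\alpha=\sum_{\gamma^-=\alpha}F_\gamma\zeta_\gamma$. Let $\mathsf M$ be diagonal, with entry $M_{D_\alpha}$ for even $|\alpha|$ and $M^*_{D_\alpha}$ for odd $|\alpha|$. Equation \eqref{level} and its adjoint say that $\mathsf M=I+\mathsf F\mathsf M^{-1}\mathsf E$. Hence
\begin{equation}\label{LDU}
I-\mathsf E+\mathsf F=(I+\mathsf F\mathsf M^{-1})\,\mathsf M\,(I-\mathsf M^{-1}\mathsf E).
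\end{equation}
Both $\mathsf M^{-1}\mathsf E$ and $(\mathsf F\mathsf M^{-1})^*$ are shifts to which \eqref{shift} applies with $\omega_k=g^2\ell^4\mu_k$. Their Neumann series converge for every value of $\Lambda$, and
\begin{equation}\label{inv}
\|(I-\mathsf E+\mathsf F)^{-1}\|\le g\Big(\sum_{r\ge0}\frac{(g\ell^2\sqrt\Lambda)^r}{\sqrt{r!}}\Big)^2 .
\end{equation}
This holds on every $[\tau,T]$.

\medskip
{\it Step 2: from the Riccati system to the tree.} Suppose that \eqref{ric} has a solution on $[\tau,T]$. Solve the linear equations \eqref{phi} and \eqref{filt} there, with square-integrable, $\mathcal F_\tau$-measurable initial values such that $\pi^aX^a(\tau)=X^a(\tau)$. Picard iteration and the properties of $\pi^a$ show that $\pi^aX^a=X^a$ on $[\tau,T]$. Put
\[
X=\sum_aX^a,\qquad Y=\sum_aP^aX^a+\varphi,\qquad Z_i=\sum_aP^{a\cup\{i\}}C_iX^a+P^{\{i\}}\boldsymbol\sigma_i .
\]
Then $\pi^aY=P^aX^a+\mathbf 1_{a=\emptyset}\varphi$. Summing \eqref{filt} over $a$, and applying the product rule to $Y$ with \eqref{ric}--\eqref{phi}, we obtain
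\begin{equation}\label{ham}
\left\{\begin{aligned}
dX&=\Big[AX+\sum_a\mathbf B^a\pi^aY+\mathbf b\Big]dt+\sum_i[C_iX+\boldsymbol\sigma_i]dW_i,\\
-dY&=\Big[A^\top Y+\sum_iC_i^\top Z_i+\mathbf QX+\mathbf m\Big]dt-\sum_iZ_i\,dW_i,\qquad Y(T)=\mathbf GX(T).
\end{aligned}\right.
\end{equation}
Define $\zeta\in\ell^2(\Sigma;\mathbb H)$ by
\[
\zeta_\alpha=(X_\alpha,X_\alpha(T))\ \mbox{ for even }|\alpha|,\qquad
\zeta_\alpha=\big((\mathbf QX+\mathbf m)_\alpha,(\mathbf GX(T))_\alpha\big)\ \mbox{ for odd }|\alpha| .
\]
By \eqref{adj}, $Y_\alpha=L^*\zeta_\alpha$ for odd $|\alpha|$. In the term $\sum_a\mathbf B^a\pi^aY$, each $\beta_k$ is applied to $\sum_{a\subseteq a_k}\pi^aY=\E_kY$. So \eqref{Sk} and \eqref{ham} give
\begin{equation}\label{tree}
(I-\mathsf E+\mathsf F)\zeta=h .
\end{equation}
Here $h_\alpha=(\mathbf m_\alpha,0)$ for odd $|\alpha|$. The even part of $h$ is the solution of the first equation of \eqref{ham}, started at $X(\tau)$, with the term in $Y$ deleted.

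\medskip
{\it Step 3: global solvability.} We follow the usual principle that a decoupling field can be continued as long as it stays bounded (cf.\ \cite{MWZZ}). System \eqref{ric} is locally Lipschitz in a Banach space, so it has a unique local solution. Suppose that it is defined on $(t_0,T]$, where $t_0\ge0$. Fix $\tau\in(t_0,T)$, $a\subseteq[d]$ and $z\in\mathbb X$. The variable $\chi=\prod_{i\in a}\big(W_i(\tau)/\sqrt\tau\big)$ satisfies $\pi^a\chi=\chi$ and $\E\chi^2=1$.

Apply Step 2 with $\mathbf b,\boldsymbol\sigma_i,\mathbf m,\varphi$ replaced by zero, with $X^a(\tau)=\chi z$, and with the other initial values zero. Then $\|h\|\le c|z|$, and \eqref{inv} gives $\|\zeta\|\le c|z|$. The standard estimate for the BSDE \eqref{adj}, summed over $\alpha$, yields
\[
|P^a(\tau)z|^2=\E|Y(\tau)|^2\le c\|\zeta\|^2\le c|z|^2 .
\]
This bound is uniform in $\tau$. Hence the solution extends to $[0,T]$.

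\medskip
{\it Step 4: identification of the equilibrium.} Apply Step 2 on $[0,T]$ with the original data. Now $h_\emptyset=f$, $h_{\{k\}}=\sqrt{\mu_k}m_k$, and all other components vanish. Thus $(\mathsf F\mathsf M^{-1})^2h=0$, and \eqref{LDU}, \eqref{tree} give $(\mathsf M-\mathsf E)\zeta=h-\mathsf F\mathsf M^{-1}h$. At $\emptyset$ and at $\{k\}$ this reads
\[
M_\I\zeta_\emptyset=f-\sum_kS_kK_{D_k}^*m_k,\qquad M_{D_k}^*\zeta_{\{k\}}=\sqrt{\mu_k}\,(\Q_k\zeta_\emptyset+m_k).
\]
Comparison with \eqref{xD} and \eqref{foc} shows that $x^*=\zeta_\emptyset$ and $u_k^*=-\mu_k^{-1/2}L_k^*\zeta_{\{k\}}$. By \eqref{Sk},
\begin{equation}\label{fb}
v_k^*=-R_k^{-1}\Big\{\mu_k^{-1/2}B_k^\top\Big[\sum_{a\subseteq a_k}P^aX^a+\varphi\Big]_{\{k\}}+n_k\Big\},\quad a.e.\ t\in[0,T],\ a.s.
\end{equation}
The equations \eqref{filt} with $a\subseteq a_k$ form a closed system driven by $W_i$, $i\in a_k$. So Player $k$ can solve them from his or her own information.

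\begin{theorem}
Let (H1)--(H2) hold and let $g<\infty$, as is the case under (A), (B) or (C). Then the Riccati system \eqref{ric} has a unique solution on $[0,T]$, and $\|P^a(t)\|\le c$. The strategy of Player $k$ in the regular equilibrium is given by \eqref{fb}, where $\varphi$ and $X^a$ are the unique solutions of \eqref{phi} and \eqref{filt}. The equilibrium state is the root component of $\sum_aX^a$.
\end{theorem}

\begin{remark}
In the game of \cite{KS}, $\dim\mathbb X=\dim\mathbb Y=4n$. By uniqueness, $P^a$ depends only on the smallest $a_k$ containing $a$. So \eqref{ric} reduces to three equations, and
\[
Y=P^{a_1}\E_1X+P^{a_2}(\E_2X-\E_1X)+P^{a_3}(X-\E_2X)+\varphi .
\]
This is the form of representation sought in \cite[Theorem 3]{KS}, now with solvability proved.

The coefficients differ from those in \cite{KS}, where the auxiliary BSDE (3.6) is driven by $W_3$ alone. For example, let $n=1$, $B_1=G_1=C_1=R_k=1$, and let the other coefficients vanish. Equations (3.7)--(3.8) of \cite{KS} give $v_1=-\E_1x$. But the optimal control is deterministic, and for such controls $\operatorname{Var}x(T)=\int_0^Te^{T-t}(\E x(t))^2dt$. So the optimum is $-P\,\E_1x$ with $\dot P=P^2-e^{T-t}$, $P(T)=1$, in agreement with \eqref{ric}.
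\end{remark}

\subsection{Problem of the dimension of the filter}

For $N$ players $\dim\mathbb X=2^{N-1}n$. We show that the filter stays close to a much smaller subspace. The truncation is in the spirit of sparse grids \cite{BG}. Let $p\ge1$ be an integer, and assume:

\medskip
\noindent{\bf (H3)$_p$} The functions $A,C_i,\sigma_i,\bar b,Q_k,m_k,\beta_k$ are bounded in $W^{p-1,\infty}(0,T)$, uniformly in $k$.

\medskip
For $p=1$ this follows from (H1)--(H2). Constants may now also depend on $p$, on the bound in (H3)$_p$ and on a parameter $\eta\in(0,1)$.

The process $\hat X=(1,(X^a)_a)$ solves a homogeneous equation
\[
d\hat X=\hat A(t)\hat X\,dt+\sum_{l=1}^{q}H_l\hat X\,\theta_l(t)\,dW_{i(l)},\qquad q=d(n^2+n).
\]
Here the $\theta_l$ are the entries of the $C_i$ and $\sigma_i$, and the $H_l$ are constant operators of norm at most $2$. Let $\dot\Phi=\hat A\Phi$, $\Phi(0)=I$, and $\tilde H_l=\Phi^{-1}H_l\Phi$. By \eqref{Gam}, Theorem 3 and repeated differentiation of \eqref{ric}--\eqref{phi}, $\hat A$ is bounded by $c$ in $W^{p-1,\infty}$. Hence $\Phi$ and $\tilde H_l$ are bounded by $c$ in $W^{p,\infty}$. Picard iteration for $\Phi^{-1}\hat X$ gives
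\begin{equation}\label{pic}
\hat X(t)=\Phi(t)\sum_{m\ge0}\sum_{l_1,\dots,l_m}\int_{0<t_1<\dots<t_m<t}\tilde H_{l_m}(t_m)\cdots\tilde H_{l_1}(t_1)\hat X(0)\prod_{j=1}^m\theta_{l_j}(t_j)\,dW_{i(l_j)}(t_j).
\end{equation}

Approximate each of $\Phi,\tilde H_l$ by Taylor polynomials of degree less than $p$ on $2^r$ equal intervals, and take successive differences in $r$. This writes each function as $\sum_{r\ge0}\Delta_r(t)$. Here $\|\Delta_r(t)\|\le c2^{-pr}$, and all values of $\Delta_r$ lie in the span of $p2^r$ fixed operators.

Substitute these series into \eqref{pic}. We get a sum of terms indexed by $\iota=(m;l_1,\dots,l_m;r_0,\dots,r_m)$. Put $|r|=r_0+\dots+r_m$. The term $\iota$ takes values in a fixed deterministic subspace of dimension at most $d_\iota$. By It\^o's isometry, its $L^2(\Omega)$ norm is at most $w_\iota$ for all $t$, where
\[
d_\iota=p^{m+1}2^{|r|},\qquad w_\iota=\frac{c^{m+1}2^{-p|r|}}{\sqrt{m!}} .
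\]
We have
\[
\sum_\iota w_\iota^\eta\le c,\qquad\sum_\iota d_\iota w_\iota^{1/p+\eta}\le c .
\]
Indeed, in both series the sum over each $r_j$ is geometric with ratio $2^{-p\eta}$. What remains is exponential in $m$, divided by a positive power of $m!$.

Given $\vartheta>0$, keep the terms with $w_\iota>\vartheta$. Their subspaces have total dimension at most $c\vartheta^{-1/p-\eta}$. The other terms have total norm at most $c\vartheta^{1-\eta}$. Let $\mathbb X_\vartheta\subseteq\mathbb X$ be spanned by the $\mathbb X$-components of the retained subspaces, and let $\Pi$ be the orthogonal projection onto it. Then
\begin{equation}\label{width}
\dim\mathbb X_\vartheta\le c\vartheta^{-1/p-\eta},\qquad\sup_t\E|(I-\Pi)X^a(t)|^2\le c\vartheta^{2(1-\eta)} .
\end{equation}

Let $\bar X^a\in\mathbb X_\vartheta$ solve \eqref{filt} with $\Pi$ applied to the initial value, the drift and the diffusion coefficients. The difference $\Pi X^a-\bar X^a$ starts at zero. Its drift and diffusion are bounded by $c\sum_{a'}|X^{a'}-\bar X^{a'}|$. By \eqref{width} and the usual Gronwall inequality, $\sup_t\E|X^a-\bar X^a|^2\le c\vartheta^{2(1-\eta)}$.

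Define $\bar v_k$ by \eqref{fb} with $\bar X^a$ in place of $X^a$. It is $\mathcal G^k_t$-adapted, because the equations with $a\subseteq a_k$ remain closed. Different players read different components of $\mathbb Y$, and $|\mu_k^{-1/2}R_k^{-1/2}B_k^\top|\le1$. Therefore
\[
\sum_k\|\bar v_k-v_k^*\|_k^2\le2^d\sum_a\E\int_0^T|P^a(\bar X^a-X^a)|^2dt\le c\vartheta^{2(1-\eta)} .
\]
Choosing $\vartheta$ so that the right side is $\varepsilon^2$, and renaming $\eta$, we arrive at the following theorem.

\begin{theorem}
Let (H1), (H2), (H3)$_p$ hold, let $g<\infty$, and let $\eta>0$. For every $\varepsilon\in(0,1)$ there is a linear filter $(\bar X^a)_{a\subseteq[d]}$ of total dimension at most $c\,\varepsilon^{-1/p-\eta}$ for which \eqref{fb} gives admissible controls with
\[
\sum_{k\in\I}\|\bar v_k-v_k^*\|_k^2\le\varepsilon^2 .
\]
The constant $c$ depends only on $n,d,T,p,\eta$, the bound in (H3)$_p$, and upper bounds for $|x_0|$, $\Lambda$ and $g$. Under (B), or under (C) with given $\delta$ and $V$, it is therefore independent of the number of players, their order and their information.
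\end{theorem}

\subsection{Problem of an ascending sequence of leaders}

Suppose that $\I$ contains an infinite ascending sequence, whose members we rename Player $1,2,3,\dots$. We construct a game with no equilibrium. The idea is that multiplicative noise copies a large weight from one direction to another, after which two further leaders can square it.

Take $n=3$, $d=2$, any $T>0$ and any $x_0$. All players have complete information and scalar controls, with $R_k=1$ and $m_k=n_k=0$. Let $A=0$ and $b=0$. Players outside the sequence have $B_k=0$ and $Q_k=G_k=0$. Put
\[
t_j=2^{1-j}T,\qquad\tau_j=2^{-j}T/3,\qquad\nu_j=2^{-j}\nu_0,\qquad j\ge1,
\]
where $\nu_0>0$ is chosen so that $\nu_j^2\tau_j^4/16=2\cdot64^{2-j}$. The $j$th period $[t_{j+1},t_j]$ is divided into three parts of length $\tau_j$. Only Player $2j$ acts in the first part, only Player $2j-1$ in the second, and only the noise in the third. In particular, higher players act earlier.

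\medskip
{\it The coefficients.} We define them recursively, together with nonzero singular matrices $V_j\ge0$. Start from $V_1=G\triangleq\operatorname{diag}(1,0,0)$. Given $V_j$, let $e_1,e_2,e_3$ be an orthonormal eigenbasis with eigenvalues $\lambda_j\ge\lambda_j'\ge0$ and $0$. In the $j$th period we use coordinates in this basis and drop the index $j$ from $\lambda,\lambda',\tau,\nu$. Put $\gamma=\frac12\sqrt{\nu\tau\lambda}$, and set
\[
\begin{array}{ll}
\mbox{first part:}&B_{2j}=\sqrt\nu\,e_2+(\tau\gamma)^{-1}e_1,\\[1mm]
\mbox{second part:}&B_{2j-1}=\sqrt\nu\,e_3+(\tau\lambda)^{-1/2}e_1,\\[1mm]
\mbox{third part:}&C_1=e_1e_2^\top,\quad\sigma_2=e_1,\quad Q_{2j}=e_3e_3^\top .
\end{array}
\]
Also let $G_{2j-1}=G$. All coefficients not specified are zero.

We define $V_{j+1}$ below and prove the following claim by induction. In any equilibrium $\rho$, regular or not, every profile in the range of $\rho_{D_{2j-1}}$ satisfies
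\begin{equation}\label{claim}
\E\langle Gx(T),x(T)\rangle=\E\langle V_jx(t_j),x(t_j)\rangle+\sum_{i<j}\tau_i\lambda_i .
\end{equation}
This is trivial for $j=1$. Assume it for $j$. Note that by (E1) the range of $\rho_D$ shrinks as $D$ grows.

\medskip
{\it The noise.} Let $y$ be the state at the start of the third part. In that part $dx=e_1(x_2\,dW_1+dW_2)$, so $x_2$ and $x_3$ are constant. Hence
\begin{equation}\label{noise}
\E\langle V_jx(t_j),x(t_j)\rangle=\E\langle V^+y,y\rangle+\tau\lambda,\qquad V^+\triangleq\operatorname{diag}(\lambda,\lambda'+\tau\lambda,0).
\end{equation}

{\it Player $2j-1$.} Let $z$ be the state at the start of the second part. Neither this player nor any follower can affect $z$. Put $u=\tau^{-1/2}\int v_{2j-1}dt$, with the integral over the second part. Then
\[
y=\big(z_1+u/\sqrt\lambda,\ z_2,\ z_3+\sqrt{\nu\tau}\,u\big).
\]
Moreover $\int_0^Tv_{2j-1}^2dt\ge u^2$, with equality exactly when the control is constant on the second part and zero elsewhere. By \eqref{claim} and \eqref{noise}, the player thus minimizes $\E[u^2+(\sqrt\lambda z_1+u)^2]$. The pathwise minimizer $u=-\sqrt\lambda z_1/2$ gives an admissible control, which is therefore the unique optimum. So
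\[
y=(z_1/2,\ z_2,\ z_3-\gamma z_1).
\]

{\it Player $2j$.} Write $x=x(t_{j+1})$, and define $u$ in the same way on the first part. Then
\[
z=\big(x_1+u/(\sqrt\tau\gamma),\ x_2+\sqrt{\nu\tau}\,u,\ x_3\big).
\]
This player minimizes
\[
\E[u^2+\tau y_3^2]=\E\big[u^2+\big(\sqrt\tau(x_3-\gamma x_1)-u\big)^2\big],
\]
and the unique optimum is $u=\frac12\sqrt\tau(x_3-\gamma x_1)$.

Thus $y=\Theta_jx(t_{j+1})$ for a deterministic matrix $\Theta_j$ that does not depend on $\rho$. Define $V_{j+1}\triangleq\Theta_j^\top V^+\Theta_j$. It is singular because $V^+$ is, and \eqref{claim} holds for $j+1$.

\medskip
{\it Growth.} For $x=e_1$ the formulas above give $y_2=-\frac12\sqrt\nu\,\tau\gamma$. Therefore
\[
\lambda_{j+1}\ge\tau\lambda\,y_2^2=\frac{\nu_j^2\tau_j^4}{16}\lambda_j^2=2\cdot64^{2-j}\lambda_j^2 .
\]
The sequence $2\cdot64^{1-j}\lambda_j$ starts at $2$, and each term is at least the square of the preceding one. Hence
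\[
\lambda_j\ge\tfrac12\,64^{j-1}\,2^{2^{j-1}} .
\]
In particular
\[
|B_{2j-1}|^2\le\nu_j+\frac1{\tau_j\lambda_j},\qquad|B_{2j}|^2\le\nu_j+\frac4{\nu_j\tau_j^3\lambda_j}
\]
are summable, so (H1)--(H2) hold.

If an equilibrium existed, $v^*$ would lie in the range of every $\rho_D$. By \eqref{claim} for $j+1$,
\begin{equation}\label{dexp}
\E|x^*(T)|^2\ge\tau_j\lambda_j\ge\frac T{12}\,2^{2^{j-1}}
\end{equation}
for every $j$. This is impossible, since $v^*\in\V_\I$ generates a square-integrable state. If only Players $1,\dots,2j$ are kept, the same induction proves \eqref{dexp} for the equilibrium of that finite game. Combining this with Theorem 2, we obtain our last result.

\begin{theorem}
For a finite or countable totally ordered set $\I$, the following are equivalent.
\begin{itemize}
\item[(a)] $\I$ contains no infinite ascending sequence.
\item[(b)] Every game on $\I$ satisfying (H1)--(H2) has a Stackelberg equilibrium.
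\end{itemize}
If (a) fails, then for every $T>0$ there is a game without equilibrium that has $n=3$, $d=2$ and complete information. Moreover, there are games with $2j$ players, $j\ge1$, whose coefficients and total influences are bounded uniformly in $j$ and whose equilibrium states satisfy \eqref{dexp}.
\end{theorem}

\begin{remark}
For $N$ players, \eqref{step2} gives $g\le(1+\ell^2\Lambda)^{3^N/2}$. So at bounded total influence, the worst-case growth in $N$ is doubly exponential under multiplicative noise. Under additive noise, Theorem 1 gives a bound independent of $N$.
\end{remark}

\section{Conclusions and prospects}

We have extended the three-level feedback theorem of \cite{KS} to countable hierarchies with summable influences, under each of the conditions (A), (B) and (C). The information need not be nested, and the Riccati system is globally solvable. Condition (A) characterizes the orders on which an equilibrium always exists. Under (B) or (C), the filter dimension needed for a given accuracy is bounded independently of the number of levels.

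Several questions remain. For infinite hierarchies we have proved uniqueness only among regular equilibria. Theorem 4 reduces the dimension of the filter, but its coefficients are still obtained from the full system \eqref{ric}, and a cheap way of computing them would be useful. We do not know whether nonexistence can occur for $n\le2$. Controls in the diffusion coefficient have not been treated here.

\end{document}
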